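# The Optimal Multi-Fidelity Budget for Nash Equilibria with Many Black-Box Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheap approximations of black-box utilities are meant to lower the cost of finding a pure Nash equilibrium (PNE), but existing guarantees do not say by how much. We answer this question for $N$-player games drawn from the autoregressive Gaussian process model of Zhang, Simeone and Poor. Let the kernel be $\exp(-h\|x-x'\|^2)$, and let fidelity $m$ have cost $\lambda^{(m)}\le 1$ and correlation $\rho_m$ with the true utility. For large $N$, the least budget that yields an approximate PNE is, up to constant factors,

$$N(\log N)^{1+o(1)}+\min_m\ \lambda^{(m)}N^{\,h^{(1+o(1))/\rho_m^2}},$$

where the second $o(1)$ vanishes as $h$ grows. Thus a sufficiently cheap simulator with any positive correlation replaces a polynomial of arbitrarily high degree by about $\log N$ true evaluations per player. The lower bound holds for all adaptive policies, including those that mix fidelities. We also show that simulator errors whose lengthscale differs from that of the utilities can be filtered out.

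## I. Introduction

### A. Context and Motivation

A controller that hosts many independently designed applications must find a configuration from which none of them wishes to deviate. Their utilities can be measured on the real system at high cost, or on simulators at lower cost. Zhang, Simeone and Poor [1] formulated this task as multi-fidelity Bayesian optimization of a PNE. Their policy outperforms single-fidelity baselines in experiments with up to twenty players.

Their regret bound does not quantify this advantage. It shows no improvement from cheap fidelities, and it involves an information gain bounded by $O((\log T)^{N+1})$ after $T$ rounds with $N$ scalar actions. Three design questions therefore remain. How many true evaluations are unavoidable in a large game? How should the accuracy of a simulator be traded against its price? Is it useful to combine several simulators? This paper answers them in the model from which [1] draws its synthetic games.

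### B. Related Work

*Equilibria with unknown utilities:* Gaussian process (GP) methods for equilibrium search appear in [2], with regret bounds in [3], [4] and, for several fidelities, in [1]. These bounds rest on the information gain [5] of the whole joint action space. Worst-case games require exponentially many queries in $N$ [6]. The existence of pure approximate equilibria in finite random games is studied in [7].

*Multi-fidelity optimization:* The autoregressive model originates in [8]. For one objective, upper bounds appear in [9], [10], [11], and lower bounds under bounded bias in [12]. Combining accurate values with cheap gradients is an engineering heuristic [13], with recent empirical support in high dimension [14]. Our policy uses this idea.

*Random constraints in high dimension:* Our repair procedure adapts the multiscale algorithm of Kim and Roche [15] for the binary perceptron. Montanari and Subag [16], [17] give algorithms for random equations and limits for Lipschitz algorithms, and [18] analyzes gradient span algorithms on Gaussian fields. Our lower bounds restrict only the number of queries.

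### C. Main Contributions

- We give a policy that reaches dissatisfaction $O(N^{-1/2}\log^2N)$ with $N(\log N)^{1+o(1)}$ true evaluations and polynomially many queries to any one fidelity. Every policy with polynomially many queries needs $\Omega(N\log N)$ true evaluations, even for constant dissatisfaction.
- We show that the degree of the polynomial at fidelity $m$ is $h^{(1+o(1))/\rho_m^2}$, and that mixing fidelities does not improve this rate. In particular, the single-fidelity complexity is $N^{h^{1+o(1)}}$.
- We determine the corresponding degree when the simulator errors have arbitrary lengthscales.

### D. Organization

Sec. II states the problem and Sec. III describes the policy. Sec. IV presents the results and Sec. V concludes. Proofs are in the Appendix.

## II. Problem Statement

### A. Setting

Each of $N$ players has an action in $[-1,1]$. The utilities $u_n=u_n^{(M)}$ are independent centered GPs with kernel $\exp(-h\|x-x'\|^2)$. As in [1], the lower fidelities are

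$$u_n^{(m)}=\rho^{(m)}u_n^{(m+1)}+\sqrt{1-(\rho^{(m)})^2}\;q_n^{(m)},\qquad 1\le m<M,$$

where $0<\rho^{(m)}<1$ and the $q_n^{(m)}$ are further independent centered GPs with kernels $\exp(-\zeta^{(m)}\|x-x'\|^2)$. Fidelity $m$ has correlation $\rho_m=\prod_{l=m}^{M-1}\rho^{(l)}$ with the utility, and $\rho_M=1$.

We rescale the profile space to $\mathcal X=[0,\ell]^N$ with $\ell=\sqrt{8h}$. The utility kernel becomes $\exp(-\|x-x'\|^2/2)$. A centered GP with this kernel, in any dimension, is called *standard*. All fields are defined on the whole Euclidean space.

The *slice* of player $n$ at $x$ is $g_n^x(t)=u_n(t,x_{-n})$ for $t\in[0,\ell]$. The player's dissatisfaction is

$$f_n(x)=\max_t g_n^x(t)-u_n(x).$$

A profile is an $\epsilon$-PNE if $f_n(x)\le\epsilon$ for all $n$.

### B. Optimization

A query $(n,x,m)$ returns $u_n^{(m)}(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. It costs $\lambda^{(m)}$, with $\lambda^{(1)}\le\dots\le\lambda^{(M)}=1$. A policy knows the prior, queries adaptively, may randomize, and returns $\hat x\in\mathcal X$. Let $\Lambda^*(\epsilon)$ be the infimum of the budgets with which some policy returns an $\epsilon$-PNE with probability at least $1/2$.

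In [1], each round queries all players at one profile. Our lower bounds cover that protocol. Our policy fits it by querying the other players at fidelity 1, which adds at most one to the degree of the polynomial.

"With high probability" (w.h.p.) refers to $N\to\infty$ with the model parameters fixed. Only the costs and $\epsilon$ may depend on $N$.

## III. Multi-Fidelity Search and Repair

### A. Overview

The policy uses one fidelity $m$ besides the top one. It first learns fidelity $m$ on a small box near the vertex $0$. The box has bounded diameter, yet it contains exponentially many weakly correlated profiles. At one of them, action $0$ is a true best response for most players.

A few episodes then repair the remaining players. Top-fidelity queries identify whom to help, and fidelity-$m$ queries determine how. Each episode moves a block of actions that has not been varied before, so it sees fresh randomness.

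### B. Best-Response Margin

Fix $\theta\in(0,1/10]$, put $t_0=\min(1,\ell)$, and let $g$ be standard on $[0,\ell]$. Define

$$S(g)=\frac{g(0)-\theta g(t_0)}{\nu},\qquad \psi(t)=\operatorname{Cov}(g(t),S(g)),$$

where $\nu\le1$ gives $S(g)$ unit variance. The function

$$D(t)=\psi(0)-\psi(t)=\frac{1-e^{-t^2/2}+\theta\big(e^{-(t-t_0)^2/2}-e^{-t_0^2/2}\big)}{\nu}$$

is positive on $(0,\ell]$, and $D'(0)>0$. For smooth $g$, set

$$p(g)=\sup_{0<t\le\ell}\frac{g(t)-g(0)}{D(t)},\qquad \|g\|_*=\sup_{0<t\le\ell}\frac{|g(t)-g(0)|}{D(t)}.$$

Then $p$ is sublinear, $p(g+a\psi)=p(g)-a$ for real $a$, and $p(g)\le0$ exactly when $0$ maximizes $g$.

The statistic $U_n(x)=S(u_n^{(m)}(\cdot,x_{-n}))$ is a standard field in $x_{-n}$. Two queries give one noisy measurement of it.

### C. Exploration Phase

Let $s=N^{-1/2}\log N$ and $J=\lceil\log\log N\rceil$. Choose disjoint blocks of players $B_0,\dots,B_J$, with $|B_0|=\lceil(1-\theta)N\rceil$ and $|B_j|=n_j=\lfloor\theta N2^{-j-1}\rfloor$ for $j\ge1$. The constants $A,R,Q$ below are set in Appendix B. Define

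$$\mathcal Y=\{x:\ x_i\in[s,s+R/\sqrt N]\text{ for }i\in B_0,\ \ x_i=s\text{ otherwise}\}.$$

Measure each $U_n$ a total of $N^{Q+1}$ times, always at a point of $\mathcal Y$ with largest posterior variance. This design is deterministic. Let $\mu_n(x)$ be the posterior mean, and let $\bar\mu_n(x)=\mu_n(x)/\sqrt{\operatorname{Var}\mu_n(x)}$.

Fix an ordered maximal $R_0$-separated set $\mathcal P\subset\mathcal Y$, where $R_0=1+\sqrt{2\log(1/\theta)}$. Let $x^0$ be its first point satisfying

$$\bar\mu_n(x)\ge a:=\frac{A}{(1-\theta)\rho_m}\quad\text{for all }n.\tag{1}$$

### D. Evaluation and Repair Phase

Fix $\eta\in(0,1)$. Put $T=\lceil(\log N)^{1+\eta/2}\rceil$, $\omega=(\log N)^{-\eta/5}$ and $\gamma_j=1+1/(j+1)$. Episode $j=1,\dots,J$ starts from $x=x^{j-1}$ and has three steps.

1. *Evaluate.* Query each slice $g_n^x$ at fidelity $M$, using the $T$-point largest-variance design for a standard GP on $[0,\ell]$. Let $\hat g_n$ be its posterior mean given all data. Set $w_n=(p(\hat g_n)+\gamma_{j-1}-\omega)_+$.

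2. *Probe.* For each $n$ and each $i\in B_j\setminus\{n\}$, average $N$ measurements of $U_n(x+s\mathbf e_i/2)-U_n(x-s\mathbf e_i/2)$. Divide by the prior standard deviation $\varsigma=(1+o(1))s$ of this average to obtain $\xi_{n,i}$. For $n\in B_j$, draw $\xi_{n,n}\sim\mathcal N(0,1)$ independently. These entries form an $N\times n_j$ matrix $\Xi$.

3. *Move.* Put $z=2\Xi^{\mathsf T}w/(\rho_mn_j)$ and $\chi(t)=2e^{-s^2/8}\sinh(st/2)/\varsigma$. Set $x^j=x+y$, where $y_i=\chi^{-1}(z_i)$ on $B_j$ and $y_i=0$ elsewhere.

The output is $x^J$. If $x^0$ does not exist or a move leaves $\mathcal X$, the policy stops with an arbitrary output.

## IV. Theoretical Analysis

### A. Technical Assumptions

**Assumption 1 (Common lengthscale).** $\zeta^{(m)}=h$ for all $m$.

This is assumed in Theorems 1–3 and Corollary 1. Theorem 4 treats the other cases. Throughout, $\eta\in(0,1)$ is arbitrary, and the meaning of "large $h$" depends only on $\eta$, $\sigma$ and the correlations.

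### B. Budget Analysis

Two lemmas relate queries to geometry. The first implies that $N^k$ queries suffice to learn a ball of radius of order $\sqrt k$.

**Lemma 1 (Local learning).** *Let a compact set $\mathcal Y\subset\mathbb R^d$ lie in a ball of radius $R$. Observe a standard field $T$ times with noise variance $\sigma^2$, each time at a point of $\mathcal Y$ with largest posterior variance. Let $v$ be the largest final posterior variance on $\mathcal Y$. For $\tau\in(0,1)$ and $Q=\lceil2R^2+\log_2(1/\tau)\rceil$,*

$$\log\Big(1+\frac v{\sigma^2}\Big)\le\binom{d+Q}{Q}\frac{\log(1+T/\sigma^2)}{T}+\frac{\tau}{\sigma^2}.$$

The second shows that no design explores a much larger volume. The *explained variance* at $x$ is the prior variance minus the posterior variance.

**Lemma 2 (Explored region).** *Fix $k\ge1$ and let $\Omega=[-1,\ell+1]^N$. For large $N$, the following holds for any set of at most $N^k$ noiseless observations of a standard field on $\mathbb R^N$. For every integer $j\ge1$, the points of $\Omega$ with explained variance above $e^{-j}$ can be covered by $e^{6jN}$ balls of radius $\sqrt k$.*

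Both lemmas are proved in Appendix A.

**Theorem 1 (Achievability).** *For every $m$ and $h>0$, there are $\kappa<\infty$ and parameters for which the policy of Sec. III returns an $O(N^{-1/2}\log^2N)$-PNE w.h.p. It makes at most $N^\kappa$ queries at fidelity $m$ and at most $N(\log N)^{1+\eta}$ further queries at fidelity $M$. For large $h$, one can take $\kappa\le h^{(1+\eta)/\rho_m^2}$.*

*Proof.* See Appendix B.

**Theorem 2 (Cost of search).** *Let $h$ be large. Suppose that, for every $m$, a policy makes at most $N^{h^{(1-\eta)/\rho_m^2}}$ queries at fidelity $m$. Then, even with noiseless queries, w.h.p.*

$$\frac1N\sum_nf_n(\hat x)\ge\frac\eta6\sqrt{\log h}.$$

*Proof.* See Appendices C and D.

**Theorem 3 (Cost of evaluation).** *For all fixed $h,k,\epsilon>0$ there is $c>0$ with the following property. A policy with at most $N^k$ queries, of which at most $cN\log N$ are at fidelity $M$, returns an $\epsilon$-PNE with probability $o(1)$.*

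*Proof.* See Appendix E.

**Corollary 1 (Optimal budget).** *Let $h$ be large, let $N^{-1/2}\log^3N\le\epsilon\le1$, and let $\lambda^{(1)}\ge N^{-K}$ for some fixed $K$. There is $c>0$ such that, for large $N$,*

$$cN\log N+\tfrac12\min_m\lambda^{(m)}N^{h^{(1-\eta)/\rho_m^2}}\ \le\ \Lambda^*(\epsilon)\ \le\ N(\log N)^{1+\eta}+\min_m\lambda^{(m)}N^{h^{(1+\eta)/\rho_m^2}}.$$

*Proof.* Theorem 1 gives the upper bound. A budget below the minimum on the left satisfies the hypothesis of Theorem 2. For small $c$, a budget below $2cN\log N$ satisfies that of Theorem 3 with $k=K+2$ and $\epsilon=1$. Average the two lower bounds. ∎

For example, take $M=2$ and $\lambda^{(1)}=N^{-h^b}$ with $h$ large. If $b>1/\rho_1^2$, the optimal budget is $N(\log N)^{1+o(1)}$. If $b<1/\rho_1^2$, it is $N^{h^{1+o(1)}}$, as it is without a simulator.

For general lengthscales, define the *effective correlation* $\tilde\rho_m\ge\rho_m$ by

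$$\tilde\rho_m^{-2}=1+\sum_{m\le l<M:\ \zeta^{(l)}=h}\big(\rho_l^{-2}-\rho_{l+1}^{-2}\big).$$

**Theorem 4 (Arbitrary lengthscales).** *Without Assumption 1, Theorem 2 holds with $\tilde\rho_m$ in place of $\rho_m$. So does Theorem 1, for a modified policy. If $\tilde\rho_m=1$, this policy uses fidelity $m$ only.*

*Proof.* See Appendix F.

In particular, if every $\zeta^{(l)}$ differs from $h$, as in the synthetic games of [1], then large games need no true evaluations at all.

## V. Conclusion

In this model, the cost of an equilibrium has two parts. The search can be assigned to a single fidelity, at a cost fixed by its price and its correlation. The top fidelity is needed only to identify dissatisfied players.

The results count queries, and finding $x^0$ by enumeration takes exponential time. They concern scalar actions and large $N$, and the degree of the polynomial is identified only as $h\to\infty$. The exact degree at fixed $h$ and the budget of computationally efficient policies are not determined here.

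## Appendix

We use Gaussian concentration and the inequalities of Slepian and Dudley in their usual forms [19]. Given adaptively collected data, the players' fields remain independent and have the usual GP posteriors for the realized design.

### A. Proof of Lemmas 1 and 2

About any center, the standard kernel has the feature map $\phi(y)=\bigoplus_{i\ge0}\phi_i(y)$, where $\phi_i(y)=e^{-\|y\|^2/2}y^{\otimes i}/\sqrt{i!}$. The numbers $\|\phi_i(y)\|^2$ are the Poisson$(\|y\|^2)$ probabilities, and

$$\langle\phi_i(y),\phi_i(y')\rangle=\|\phi_i(y)\|\,\|\phi_i(y')\|\cos^i\angle(y,y').\tag{2}$$

*Lemma 1.* We follow [5], [20]. Split the Gram matrix of the design as $K_1+K_2$, according to whether $i\le Q$. Then $K_1$ has rank at most $\binom{d+Q}Q$ and norm at most $T$. Also $\operatorname{tr}K_2\le Te^{R^2}2^{-Q}\le T\tau$. The posterior variance at each selected point is at least $v$ when it is selected. Hence

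$$T\log(1+v/\sigma^2)\le\log\det\big(I+(K_1+K_2)/\sigma^2\big)\le\log\det(I+K_1/\sigma^2)+\operatorname{tr}K_2/\sigma^2,$$

which gives the claim. ∎

*Lemma 2.* If $j\ge\frac12\log N$, cover $\Omega$ by $N^N$ unit balls. Otherwise put $R=25\sqrt{k+j}$, and let $F$ be a maximal $R$-separated subset of the set in question. A ball of radius $R$ is covered by $(75\sqrt{1+j})^N$ balls of radius $\sqrt k$, and $75e\sqrt{1+j}\le e^{6j}$. It therefore suffices to prove $|F|\le e^N$.

Suppose not. We use a densest-ball argument. Among closed balls $B(c,r)$ with $r\ge R/8$, choose one that maximizes $|F\cap B(c,r)|/r^{\sqrt N}$. Comparison with a ball containing $\Omega$ shows that it holds at least two points of $F$, so $r\ge R/2$.

Let $c+y$ be uniform on $F\cap B(c,r)$. By maximality, any ball of radius $r'\ge r/4$ has probability at most $(r'/r)^{\sqrt N}$. For a unit vector $e$, the cap $\{\langle y,e\rangle\ge tr\}$ lies in a ball of radius $r\sqrt{1-t^2}$. Hence

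$$\Pr(\|y\|\le r/2)\le2^{-\sqrt N},\qquad \Pr\big(|\langle y,e\rangle|\ge N^{-1/5}r\big)\le2e^{-N^{1/10}/2}.$$

Independent sampling therefore yields $n=\lceil N^{k+1}\rceil$ such vectors, with norms at least $R/4$ and pairwise cosines at most $2N^{-1/5}$ in absolute value.

Let $\phi^+$ be the part of $\phi$ of degree at least $Q=\lceil6(k+1)\rceil\le13k$. By (2), the vectors $\phi^+(y)$ have pairwise inner products at most $(2N^{-1/5})^Q\le1/n$ in absolute value. Their Gram matrix thus has norm at most 2.

The explained variance is $\|P\phi(y)\|^2$ for an orthogonal projection $P$ of rank at most $N^k$. The sum of $\|P\phi^+(y)\|^2$ over the $n$ vectors is at most $2N^k$, so one term is at most $2/N$. For that $y$, the Poisson lower tail gives

$$\|\phi(y)-\phi^+(y)\|^2\le e^{Q-R^2/32}\le e^{-j}/16.$$

Thus $\|P\phi(y)\|\le\sqrt{2/N}+e^{-j/2}/4<e^{-j/2}$, contradicting $c+y\in F$. ∎

### B. Proof of Theorem 1

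Write $\rho=\rho_m$. For standard $g$, let $\Gamma=\mathbb E\|g\|_*$ and $V^2=\sup_t\operatorname{Var}(g(t)-g(0))/D(t)^2$. If a centered Gaussian function $e$ has covariance at most $r^2$ times that of $g$, in the positive semidefinite order, then

$$\Pr\big(\|e\|_*> r(\Gamma+t)\big)\le e^{-t^2/(2V^2)}.\tag{3}$$

We have $D(t)\ge1-2\theta$ for $t\ge\sqrt{2\log(1/\theta)}$, and $\mathbb E\max|g|\le\sqrt{2\log\ell}+O(1)$. So, for large $\ell$, $V$ is bounded in terms of $\theta$ and $\Gamma\le(1+3\theta)\sqrt{2\log\ell}$.

**Parameters.** Put $\delta_j=c_08^{-j}/(1+\Gamma)^2$, with $c_0$ sufficiently small in terms of $\theta,\rho,V$. By (3), we can choose $A=\Gamma+2+O_{\theta,\rho,V}(\sqrt{\log(2+\Gamma)})$ so that, when $r=1$,

$$\mathbb E(\|e\|_*-A+2)_+^2\le\delta_0^2/2.\tag{4}$$

With $a$ from (1), set

$$H=1+\frac12\bigg(1+\sqrt{\frac{a^2+3\theta}{1-3\theta}}\bigg)^2,\qquad R=5R_0e^{(H+2)/(1-\theta)}.$$

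By Lemma 1, some $Q=2R^2+O_{\theta,\sigma}(1)$ makes the posterior variance of every $U_n$ at most $\theta$ on $\mathcal Y$.

The probes use $O(N^3)$ queries, so $\kappa=Q+4$ suffices. For large $\ell$ we have $A\le(1+4\theta)\sqrt{2\log\ell}$, and hence $\kappa\le\ell^{2(1+O(\theta))/\rho^2}$. Small $\theta$ gives the stated degree. The evaluations use $NJT\le N(\log N)^{1+\eta}$ queries.

**The point $x^0$ exists.** Comparing volumes gives $|\mathcal P|\ge(R/(5R_0))^{|B_0|}\ge e^{(H+2)N}$. At distinct points of $\mathcal P$, the prior and posterior covariances of $U_n$ are at most $\theta$ in absolute value. So $\bar\mu_n$ has correlations at most $2\theta/(1-\theta)\le3\theta$.

We use Gordon's inequality [21]. Let $X_{in}$ and $Y_{in}$ be centered Gaussian arrays with equal variances. Suppose that the covariances of $X$ are at most those of $Y$ within each row $i$, and at least those of $Y$ between different rows. Then

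$$\Pr\Big(\bigcap_i\bigcup_n\{X_{in}\ge t\}\Big)\ge\Pr\Big(\bigcap_i\bigcup_n\{Y_{in}\ge t\}\Big).$$

Apply this with rows indexed by $\mathcal P$, $Y=-\bar\mu$ and $t=-a$. The probability that (1) has no solution can only increase if $\bar\mu_n(x)$ is replaced by $\sqrt{3\theta}\,G_n+\sqrt{1-3\theta}\,G_{n,x}$, with independent standard normal variables.

Given $(G_n)$, the points now succeed independently. We have $-\log\Pr(G\ge t)\le1+(|t|+1)^2/2$. By the law of large numbers, w.h.p. each point succeeds with probability at least $e^{-(H+1)N}$. Hence $x^0$ exists w.h.p.

**The means at $x^0$ are not too large.** Fix $n$ and condition on the other players' data. List the points of $\mathcal P$ that satisfy their constraints. If there are more than $N^2$, Slepian's inequality bounds the probability that the first $N^2$ all fail for player $n$ by

$$\Pr\big(G<-2\sqrt{\log N}\big)+\Pr\Big(\max_{i\le N^2}G_i<\sqrt{3\log N}\Big)=O(N^{-2}).$$

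On the first $N^2$ points, or on the whole list if it is shorter, $\bar\mu_n\le\log N$ except with probability $O(N^{-2})$. Thus w.h.p. $A\le\rho\mu_n(x^0)\le\log N$ for all $n$.

Given the measurements of the $U_n$, we have $g_n^{x^0}=\rho\mu_n(x^0)\psi+e_n$. The $e_n$ are independent and satisfy (3) with $r=1$. Define the deficits $d_n^j=(p(g_n^{x^j})+\gamma_j)_+$. By (3), (4) and Chebyshev's inequality, w.h.p. $\|g_n^{x^0}\|_*\le2\log N$ for all $n$, and the following holds for $j=0$:

$$\sum_n(d_n^j)^2\le N\delta_j^2,\qquad \max_nd_n^j=O(\sqrt{\log N}).\tag{5}$$

We show that each episode preserves (5), except with probability $O(1/N)$.

**Evaluation.** Let $e=g_n^x-\hat g_n$. Additional data only reduce the posterior covariance. So Lemma 1 with $d=1$ and $\tau=1/T$ gives $\mathbb E\|e\|_{L^2}^2=O(T^{-1}\log^2T)$, conditionally on the data. Every Sobolev moment $\mathbb E\|e\|_{H^k}^2$ is bounded by its prior value. Moreover,

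$$\|e\|_*\le C\|e\|_{H^2}\le C_k\|e\|_{L^2}^{1-2/k}\|e\|_{H^k}^{2/k}.$$

Since $k$ is arbitrary, $\mathbb E\|e\|_*^2\le T^{-1+o(1)}$. By Gaussian concentration, $\|e\|_*\le\omega$ for all players except with probability $O(1/N)$. On this event,

$$w_n\le d_n^{j-1},\qquad p(g_n^x)-w_n\le-\gamma_{j-1}+2\omega.\tag{6}$$

**Repair.** All earlier queries to player $n$ have $x_i=s$ for $i\in B_j\setminus\{n\}$. Condition on the past and on each player's fields restricted to this affine subspace. This fixes $x$, $w$ and the slices $g_n^x$. By reflection symmetry in each coordinate, $\Xi$ still has independent standard normal entries.

For $y$ supported on $B_j$, put $c_n=e^{-\|y_{-n}\|^2/2}$. The slice $g_n^{x+y}$ has conditional mean $c_ng_n^x$ and covariance $1-c_n^2$ times the standard one. Its covariance with $\xi_{n,i}$ is $c_n\rho\chi(y_i)\psi$ for $i\ne n$. Conditioning also on $\Xi$, we obtain for the chosen move

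$$g_n^{x+y}=c_n\Big(g_n^x+\rho\psi\sum_{i\in B_j\setminus\{n\}}\xi_{n,i}z_i\Big)+e_n,\tag{7}$$

where the $e_n$ are independent and satisfy (3) with $r=\|y\|$.

Put $r_j=3\delta_{j-1}\sqrt{N/n_j}/\rho$. Then $r_j^2\le C_{\theta,\rho}\,\delta_0^232^{-j}\le1$. Assume $w\ne0$, since otherwise $y=0$ and (8) below is immediate. Decomposing $\Xi$ along $w$ and $w^\perp$ gives $\Xi^{\mathsf T}w=\|w\|G$ and

$$\rho\,\Xi z=\frac{2\|G\|^2}{n_j}w+\rho\|z\|\Big(G'-\frac{\langle w,G'\rangle}{\|w\|^2}w\Big),$$

where $G\in\mathbb R^{n_j}$ and $G'\in\mathbb R^N$ are independent standard normal vectors. Also $\chi(t)=(1+o(1))t$ uniformly on $[-1,1]$. By (5), (6) and Gaussian tail bounds, the following hold except with probability $O(1/N)$:

$$\rho\,\Xi z=(2+o(1))w+\rho\|z\|G',\qquad \|z\|,\|y\|\le r_j,\qquad \|y\|_\infty=o(s),\qquad \max_{n\in B_j}|\xi_{n,n}z_n|\le\omega.$$

Put $X_n=1+|G_n'|+\|e_n\|_*/r_j$. From (6), (7), $c_n\ge1-r_j^2/2$ and $\gamma_{j-1}\le2$,

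$$p(g_n^{x^j})\le-\gamma_{j-1}+3\omega+r_jX_n.\tag{8}$$

Since $\gamma_{j-1}-\gamma_j=1/(j(j+1))\ge6\omega$ and $(t-c)_+\le t^2/(4c)$, we get

$$d_n^j\le\min\{r_jX_n,\ j(j+1)r_j^2X_n^2\}.$$

By (3) and Chebyshev's inequality, $\max_nX_n=O(\sqrt{\log N})$ and $\sum_nX_n^4\le C_V(1+\Gamma)^4N$, except with probability $O(1/N)$. Hence

$$\sum_n(d_n^j)^2\le C_{\theta,\rho,V}\,j^4\delta_0^4\,1024^{-j}(1+\Gamma)^4N\le N\delta_j^2$$

when $c_0$ is small. This proves (5).

**Output.** We have $r_J\sqrt{\log N}\to0$. So (8) shows that $0$ is a best response at $x^J$ for every player. By (7), each episode adds $O(\sqrt{\log N})$ to the seminorm of a slice, and thus $\|g_n^{x^J}\|_*\le3\log N$. Since $0\le x_n^J\le2s$,

$$f_n(x^J)\le\|g_n^{x^J}\|_*\,D(x_n^J)=O(N^{-1/2}\log^2N).\qquad∎$$

### C. Tools for the Lower Bounds

Let $\operatorname{vol}$ be $N^{N/2}$ times Lebesgue measure on $\mathbb R^N$. A ball of radius $R$ then has volume at most $(5R)^N$.

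**Lemma 3 (Adaptive chaining).** *For each $x$ in a finite measure space, let $(Y_t(x))_{t\le T}$ be adapted and let $v_t(x)\in[0,1]$ be predictable and nondecreasing, with $Y_0=v_0=0$. Assume that, for all real $\lambda$,*

$$\mathbb E\big[e^{\lambda(Y_t-Y_{t-1})}\mid\mathcal F_{t-1}\big]\le e^{\lambda^2(v_t-v_{t-1})/2}.$$

*Assume also that almost surely $\operatorname{vol}\{v_T>e^{-j}\}\le e^{N(aL+Kj)}$ for all integers $j\ge1$. Then, for $\alpha,\delta>0$ and $L\ge L_0(K,\alpha,\delta)$,*

$$\mathbb E\operatorname{vol}\{Y_T\ge\alpha\sqrt{2NL}\}\le e^{NL(a-\alpha^2+\delta)}.$$

*Proof.* By predictability, $\tau_j=\max\{t:v_t\le e^{-j}\}$ is a stopping time. For any $j_0\ge1$,

$$Y_T=(Y_T-Y_{\tau_{j_0}})+\sum_{j>j_0}(Y_{\tau_{j-1}}-Y_{\tau_j}).$$

The $j$th summand vanishes outside the event $\{v_T>e^{-j}\}\in\mathcal F_{\tau_j}$. It is conditionally sub-Gaussian with variance proxy $e^{1-j}$. So the expected volume on which it exceeds

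$$b_j=\sqrt{2Ne^{1-j}\big(\alpha^2L+(K+1)j\big)}$$

is at most $e^{NL(a-\alpha^2)-jN}$.

Given $\delta'\in(0,\alpha)$, choose $j_0$, independent of $N$ and of $L\ge1$, so that $\sum_{j>j_0}b_j\le\delta'\sqrt{2NL}$. The first term has variance proxy 1. It reaches $(\alpha-\delta')\sqrt{2NL}$ on expected volume at most $e^{NL(a-(\alpha-\delta')^2)+NKj_0}$. Take $\delta'$ small and then $L$ large. ∎

To pass from volumes to probabilities, we perturb the output. Fix $r\in(0,1/2]$ and put $\tilde x=\hat x+y$, where $y$ is independent and uniform on $[-r/\sqrt N,r/\sqrt N]^N$. Thus $\tilde x$ is uniform on a cube $\mathcal Q\subset\Omega$ of volume $(2r)^N\le1$.

**Lemma 4 (Perturbation).** *Let $W_1,\dots,W_p$, with $p\le N^2$, be independent standard fields, each a function of $x$ or of some $x_{-n}$. Put $c_r=e^{-r^2/6}$. W.h.p., for all $x\in\mathcal X$,*

$$\Big(\mathbb E_y\sum_i\big(W_i(x+y)-c_rW_i(x)\big)^2\Big)^{1/2}\le r\sqrt p+N^{2/5}.$$

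*Proof.* For fixed $x$, the left side is the norm of a Gaussian element of $L^2(dy)^p$. Its covariance is block diagonal, with kernels

$$e^{-\|y-y'\|^2/2}-c_re^{-\|y\|^2/2}-c_re^{-\|y'\|^2/2}+c_r^2,$$

with one coordinate omitted where appropriate. In $L^2$, both $\|y\|^2-r^2/3$ and $\langle y,y'\rangle$ are $O(N^{-1/2})$. So the covariance has operator norm $O(N^{-1/2})$, and its trace is $p(1-c_r^2+o(1))\le pr^2$.

The norm therefore exceeds $r\sqrt p+N^{1/3}$ with probability at most $e^{-cN^{7/6}}$. Take a union bound over a grid of mesh $N^{-4}$, which has $e^{O(N\log N)}$ points. By Dudley's inequality and concentration, all gradients have norm at most $N$ on $\Omega$ w.h.p. This extends the bound to $\mathcal X$. ∎

On this event, with probability at least $3/4$ over $y$, the vectors $(W_i(\tilde x))_i$ and $c_r(W_i(\hat x))_i$ are within $2(r\sqrt p+N^{2/5})$ of each other. Hence a bound on a Lipschitz function of the first vector that holds w.h.p. also holds w.h.p. for the second, with the corresponding error.

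Say that a standard field $W$ is *explored at level $a$* if the policy can be simulated from at most $N^{\exp(2aL)}$ noiseless evaluations of $W$ and side information independent of $W$. Write $\bar W=W/\sqrt{2NL}$.

**Lemma 5 (One and two fields).** *Let $W$ and $Z$ be independent standard fields, explored at levels $b>0$ and $a>0$ respectively. Let $\alpha,\beta>0$, and let $L$ be large in terms of $a,b,\alpha,\beta,r$.*

*(i) If $\beta^2>a$, then $\Pr(\bar Z(\tilde x)\ge\beta)\to0$.*

*(ii) If $\alpha^2+\beta^2>a$, then $\Pr(\bar W(\tilde x)\ge\alpha,\ \bar Z(\tilde x)\ge\beta)\to0$.*

The threshold in (ii) does not involve $b$. This is why mixing fidelities does not help.

*Proof.* (i) Let $Y_t(x)$ and $v_t(x)$ be the posterior mean and explained variance of $Z(x)$. The latter is predictable because it depends only on the query locations. Add a last step that sets $Y=Z(x)$ and $v=1$, for $x\in\mathcal Q$ only. By Lemma 2, the hypothesis of Lemma 3 holds with $K=9$. The probability in (i) is thus at most $(2r)^{-N}e^{NL(a-\beta^2+\delta)}$, which tends to zero for small $\delta$ and large $L$.

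(ii) Choose $\gamma$ with $\max(0,a-\alpha^2)<\gamma<\beta^2$. Put $R=e^{aL}$ and $E=\{x\in\Omega:\bar W(x)\ge\alpha\}$. Call $x\in E$ *sparse* if $\operatorname{vol}(E\cap B(x,2R))\le e^{\gamma NL}$, and *dense* otherwise.

Condition on $W$. The sparse points in any ball of radius $R$ have volume at most $e^{\gamma NL}$. By Lemma 2, the argument for (i), restricted to sparse points, applies with $\gamma$ in place of $a$. So the probability that $\tilde x$ is sparse and $\bar Z(\tilde x)\ge\beta$ tends to zero.

For dense points we average over many well-separated points, in the spirit of Subag's replica argument [22]. Fix a large integer $I$, and equip

$$\Theta=\{(x^1,\dots,x^I)\in\Omega^I:\ 2\sqrt{\log I}\le\|x^i-x^{i'}\|\le4R\text{ for }i\ne i'\}$$

with the product volume. On $\Theta$, the statistic $Y=\sum_iW(x^i)/\sqrt{I+1}$ has variance at most 1. Its explained variance is at most $I$ times the largest explained variance of the $W(x^i)$.

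Treat $y$ as side information and follow the posterior mean of $Y$. In a last step, reveal $Y$ for the tuples inside $B(\tilde x,2R)$. By Lemma 2, the tuples with final explained variance above $e^{-j}$ have volume at most

$$Ie^{6(j+\lceil\log I\rceil)N}(5e^{bL})^N(20R)^{N(I-1)}+(10R)^{NI}\le e^{N((b+aI)L+Kj)},$$

where $K$ depends only on $I$.

Suppose $\tilde x$ is dense. For large $L$ we have $I^2(10\sqrt{\log I})^N\le e^{\gamma NL}/2$, so at least half of $(E\cap B(\tilde x,2R))^I$ lies in $\Theta$. On that part, $Y\ge\alpha\sqrt{I-1}\sqrt{2NL}$. Lemma 3 with $\delta=1$ and Markov's inequality give

$$\Pr(\tilde x\text{ is dense})\le2\exp\big(NL[\,b+aI-\alpha^2(I-1)+1-\gamma I\,]\big).$$

The bracket is negative for large $I$, since $\alpha^2+\gamma>a$. ∎

**Lemma 6 (Payoffs from deviating).** *Fix $b$ distinct test actions. Let $F(g)$ be a positively homogeneous function of the values of $g$ at these actions. Suppose that it is $L_F$-Lipschitz as a function of the whitened vector of these values. If a policy makes at most $N^k$ queries, with $k\ge1$, then w.h.p.*

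$$\frac{c}{N}\sum_nF(g_n^{\hat x})\ge\mathbb EF(g)-CL_F\sqrt{\log(ekb)}.$$

*Here $g$ is standard, $C$ is absolute, and $c\in[1/2,1]$ depends only on $b$.*

*Proof.* The whitened values form $Nb$ independent standard fields $Z_{n,i}(x_{-n})$. The kernel is a product, so each $u_n^{(m)}(x)$ is a linear combination of the $Z_{n,i}(x_{-n})$ plus a field independent of all the $Z$'s. Give these residual fields to the policy, and let a query to player $n$ reveal all $b$ values $Z_{n,i}(x_{-n})$. Let $v_n(x)$ be their common explained variance.

Follow the Doob martingale of $\sum_n(\mathbb EF(g)-F(g_n^x))/(L_F\sqrt N)$, with a last revealing step on $\mathcal Q$. A query to player $n$ moves that player's posterior mean by a Gaussian vector whose covariance is the increment of $v_n$ times the identity. By Gaussian concentration, the increment condition of Lemma 3 holds with $v=N^{-1}\sum_nv_n$.

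If $v>e^{-j}$, then some $v_n>e^{-j}$. Lemma 2 in dimension $N-1$, with $2k$ in place of $k$, gives the volume condition with $a=1$ and $K=10$ whenever $L\ge\log(ekb)$.

Take $r=1/(2\sqrt b)$, $\alpha=2$, $\delta=1$ and $L=\max(L_0,\log(ekb))$. Since $(2r)^{-N}\le e^{NL}$, w.h.p.

$$\frac1N\sum_nF(g_n^{\tilde x})\ge\mathbb EF(g)-2L_F\sqrt{2L}.$$

Lemma 4 with $p=Nb$ and homogeneity transfer this to $\hat x$, with $c=c_r$ and a further loss of at most $2L_F$. ∎

### D. Proof of Theorem 2

Take $L=\log\ell$ and $a_m=(1-\eta)/\rho_m^2$.

**The players' own payoffs are low.** Let $W_m=N^{-1/2}\sum_nu_n^{(m)}$, and define $Z_m$ by

$$\rho_mW_m=\rho_{m-1}W_{m-1}+\sqrt{\rho_m^2-\rho_{m-1}^2}\;Z_m,\qquad \rho_0=0,\quad W_0=0.$$

Fidelities $l\le m$ have correlation $\rho_l/\rho_m$. Hence $Z_m$ is standard and independent of all fidelities below $m$. For any field $W$ among the $W_m$ and $Z_m$, each $u_n^{(l)}$ is a constant multiple of $W$ plus a field independent of $W$. Since $\ell^2=8h$, it follows that $Z_m$ is explored at level $a_m$ and $W_m$ at level $a_1$.

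Fix $\delta>0$, and write $\alpha=\bar W_{m-1}(\tilde x)$ and $\beta=\bar Z_m(\tilde x)$. We claim that, for large $h$, w.h.p.

$$\rho_m\bar W_m(\tilde x)\le\max\big\{\rho_{m-1}\alpha,\ \sqrt{1-\eta}\big\}+2\delta.\tag{9}$$

By Lemma 5(i), w.h.p. $\alpha\le\sqrt{a_1}+1$ and $\beta\le\sqrt{a_m}+\delta$. This gives (9) if $\alpha\le\delta$ or $\beta\le\delta$.

Otherwise, round both down to positive multiples $\alpha',\beta'$ of $\delta$. There are finitely many such pairs, so Lemma 5(ii) gives $\alpha'^2+\beta'^2\le a_m$ w.h.p. The Cauchy–Schwarz inequality and $\rho_m\sqrt{a_m}=\sqrt{1-\eta}$ yield (9).

By induction, $\bar W_M(\tilde x)\le\sqrt{1-\eta}+2M\delta$. Choose $\delta$ and $r$ small, and apply Lemma 4 with $p=1$. Then w.h.p.

$$\frac1N\sum_nu_n(\hat x)\le(1-\eta/3)\sqrt{2\log\ell}.\tag{10}$$

**Their best deviations are high.** Take test actions spaced $\log\ell$ apart. Form $G=\lceil\log^2\ell\rceil$ disjoint groups, each with $\lfloor\ell/(G\log\ell)\rfloor$ actions. Let $F(g)$ be the average of the $G$ group maxima, so that $F(g)\le\max g$.

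As $\ell\to\infty$, the covariance matrix of the test values tends to the identity in operator norm. Thus $L_F\le\sqrt{2/G}$, and Slepian's inequality gives $\mathbb EF(g)\ge(1-o(1))\sqrt{2\log\ell}$. In Lemma 6 we have $\log(ekb)=O(\log\ell)$. For large $h$, therefore, w.h.p.

$$\frac1N\sum_n\max_tg_n^{\hat x}(t)\ge(1-\eta/6)\sqrt{2\log\ell}.$$

Subtract (10) and use $2\log\ell\ge\log h$. ∎

### E. Proof of Theorem 3

We may assume $k\ge1$. Define

$$\Delta_n=\tfrac12\big(g_n^{\hat x}(0)+g_n^{\hat x}(\ell)\big)-u_n(\hat x)\le f_n(\hat x).$$

Apply Lemma 6 to the first term. Apply Lemmas 5(i) and 4 to $W_M$, with level 1 and a large constant $L$. This gives a constant $A=A(h,k)$ such that $\sum_n\Delta_n\ge-AN$ w.h.p. If also $\hat x$ is an $\epsilon$-PNE, Markov's inequality applied to the numbers $\epsilon-\Delta_n$ gives

$$\Delta_n\le\epsilon\text{ for all }n,\qquad \Delta_n\ge-A':=-(2A+\epsilon)\text{ for at least }N/2\text{ players}.\tag{11}$$

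We show that (11) has probability $o(1)$.

Condition on the data and on all fields of fidelity below $M$. The $\Delta_n$ are then independent Gaussians with variance at most 4. Suppose player $n$ received $T_n$ top-fidelity queries. In feature space, the posterior precision of the unrevealed part of $u_n$ is at most $1+T_n/\sigma^2$ times its prior precision. Hence

$$\operatorname{Var}\Delta_n\ge\frac{v_0}{1+T_n/\sigma^2},\qquad v_0=(1-\rho_{M-1}^2)\min_{t\in[0,\ell]}\operatorname{Var}\Big(\frac{g(0)+g(\ell)}2-g(t)\Big).$$

Here $v_0>0$ because the kernel is strictly positive definite.

At most $N/4$ players have $T_n>4c\log N$. Let $\mathcal I$ consist of the other players for whom the conditional mean of $\Delta_n$ is at least $-A'-6$.

Suppose $|\mathcal I|\le N/8$. A player with mean below $-A'-6$ has $\Delta_n\ge-A'$ with probability less than $1/100$. So the second part of (11) fails w.h.p.

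Suppose $|\mathcal I|>N/8$. For small enough $c$, the variance bound gives $\Pr(\Delta_n>\epsilon)\ge N^{-1/2}$ for each $n\in\mathcal I$. The first part of (11) then has probability at most $e^{-\sqrt N/8}$. ∎

### F. Proof of Theorem 4

Unrolling the recursion gives $u_n^{(m)}/\rho_m=u_n+\sum_{l=m}^{M-1}b_lq_n^{(l)}$, where $b_l^2=\rho_l^{-2}-\rho_{l+1}^{-2}$. Define

$$\tilde u_n^{(m)}=\tilde\rho_m\Big(u_n+\sum_{m\le l<M:\ \zeta^{(l)}=h}b_lq_n^{(l)}\Big).$$

After equal levels are merged, these fields satisfy Assumption 1 with correlations $\tilde\rho_m$.

**Lower bound.** Reveal every $q_n^{(l)}$ with $\zeta^{(l)}\ne h$. Each query becomes a query to $\tilde u_n^{(m)}$. Merging multiplies query counts by at most $M$, which does not affect the exploration levels in Appendix D. That proof now applies.

**Upper bound.** We emulate queries to $\tilde u_n^{(m)}$. Let $\mathcal A$ denote convolution with $\mathcal N(0,I/N)$ in the coordinates other than $n$. Its Fourier multiplier at frequency $\xi$ is $\exp(-\|\xi_{-n}\|^2/(2N))$. The kernel $e^{-\beta\|x-x'\|^2/2}$ has spectral measure $\mathcal N(0,\beta I)$. Under this measure, the multiplier equals $e^{-\beta/2}+O(N^{-1/2})$ in every $L^p$ with $p<\infty$.

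For an integer $K$, Hermite interpolation gives a polynomial $\pi$ such that:

- $\pi-\tilde\rho_m/\rho_m$ vanishes to order $K$ at $e^{-1/2}$;
- $\pi$ vanishes to order $K$ at $e^{-\zeta^{(l)}/(2h)}$ whenever $\zeta^{(l)}\ne h$.

The Gaussian field $\pi(\mathcal A)u_n^{(m)}-\tilde u_n^{(m)}$ has variance $O(N^{-K})$ and canonical distance $O(\|x-x'\|)$. By Dudley's inequality and concentration, w.h.p. its absolute value is at most $N^{1-K/2}$ on $\mathcal X$, for all $n$. Likewise, w.h.p. $\mathcal A^i[(u_n^{(m)})^2]\le N^2$ on $\mathcal X$ for all $n$ and all $i\le\deg\pi$. Condition on fields with these properties.

Estimate each $\mathcal A^iu_n^{(m)}(x)$ by averaging $N^K$ queries at independent Gaussian perturbations of $x$. Combining these averages estimates $\tilde u_n^{(m)}(x)$ with mean square error $O(N^{2-K})$. After adding fresh $\mathcal N(0,\sigma^2)$ noise, the answer has relative entropy $O(N^{2-K})$ with respect to a genuine query.

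Run the policy of Theorem 1 on these answers, with $K=\lceil\kappa\rceil+3$. By the chain rule and Pinsker's inequality, the emulated and genuine runs are $o(1)$ apart in total variation.

On a successful genuine run, each query to player $n$ has its other coordinates at least $s/2$ from the boundary. A perturbation therefore leaves $\mathcal X$ with probability $e^{-\Omega(\log^2N)}$, and w.h.p. none does.

The degree becomes at most $2\kappa+5$, which is absorbed by starting from $\eta/2$. If $\tilde\rho_m=1$, then $\tilde u_n^{(m)}=u_n$, so the top-fidelity queries can be emulated too. ∎
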